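# Reducing Proximal Regularization via Homogeneous Blocks and Random Grouping for Three-Block Separable Convex Minimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** The direct three-block extension of the alternating direction method of multipliers (ADMM) may diverge, and its partially parallel variant may diverge when its proximal parameter τ is below 1/2. We show that both facts change when the blocks are homogeneous, meaning that their dual functions are proportional up to affine terms. With equal weights, the optimality residuals of the direct extension are square summable for every penalty parameter, without proximal terms, smoothness or strong convexity. With weights (π₁, π₂, π₂), the exact threshold of the partially parallel method in the range τ > −1 is 1/2 − π₁/(4π₂). Every separable convex program with N bounded scalar variables and m equations becomes nearly homogeneous, with high probability, when its variables are assigned once and at random to three blocks. The relative mean-square residual over K iterations is then O(1/K) + O(m log N/N). For the direct extension the second term is optimal up to the logarithm, while an unfavorable grouping can leave a relative residual of order one. For strongly convex components, under explicit conditions on curvature, dual growth and problem size, the direct extension converges linearly. This holds in an enlarged range of penalty parameters, and for all of them if the dual objective is strongly convex.

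**Keywords:** Convex programming, alternating direction method of multipliers, three-block, indefinite proximal regularization, random grouping, convergence analysis.

## 1 Introduction

We consider the three-block convex model

$$\min\{\theta_1(x_1)+\theta_2(x_2)+\theta_3(x_3)\mid A_1x_1+A_2x_2+A_3x_3=b\},\tag{1.1}$$

where $A_i\in\mathbb R^{m\times n_i}$, $b\in\mathbb R^m$, and the $\theta_i$ are closed proper convex functions. Set constraints are included in the $\theta_i$. We write $\theta(x)$ for the objective and $\theta^*$ for the optimal value. Throughout, the Lagrangian is assumed to have a saddle point $(x^*,\lambda^*)$. All subproblems are assumed to have minimizers, and any minimizer may be chosen.

For $\beta>0$, let

$$\mathcal L_\beta(x_1,x_2,x_3,\lambda)=\theta(x)-\lambda^T\Big(\sum_iA_ix_i-b\Big)+\frac\beta2\Big\|\sum_iA_ix_i-b\Big\|^2 .$$

Minimizing over the blocks in turn gives the direct extension of the ADMM of [4]:

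$$\begin{cases}
x_1^{k+1}\in\arg\min\mathcal L_\beta(x_1,x_2^k,x_3^k,\lambda^k),\\
x_2^{k+1}\in\arg\min\mathcal L_\beta(x_1^{k+1},x_2,x_3^k,\lambda^k),\\
x_3^{k+1}\in\arg\min\mathcal L_\beta(x_1^{k+1},x_2^{k+1},x_3,\lambda^k),\\
\lambda^{k+1}=\lambda^k-\beta\big(\sum_iA_ix_i^{k+1}-b\big).
\end{cases}\tag{1.2}$$

This scheme often performs well, but it can diverge even for strongly convex quadratics [2]. Xu and Wang [16] recently found periodic orbits when all three matrices are the identity. He, Tao and Yuan [6] proposed the partially parallel alternative

$$\begin{cases}
x_1^{k+1}\in\arg\min\mathcal L_\beta(x_1,x_2^k,x_3^k,\lambda^k),\\
x_2^{k+1}\in\arg\min\mathcal L_\beta(x_1^{k+1},x_2,x_3^k,\lambda^k)+\frac{\tau\beta}2\|A_2(x_2-x_2^k)\|^2,\\
x_3^{k+1}\in\arg\min\mathcal L_\beta(x_1^{k+1},x_2^k,x_3,\lambda^k)+\frac{\tau\beta}2\|A_3(x_3-x_3^k)\|^2,\\
\lambda^{k+1}=\lambda^k-\beta\big(\sum_iA_ix_i^{k+1}-b\big).
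\end{cases}\tag{1.3}$$

We allow any $\tau>-1$, so that the subproblems are convex. The analysis in [6] needs $\tau\ge1$. He and Yuan [7] lowered this bound to $0.6$ by admitting an indefinite proximal matrix, and gave an example of divergence below $1/2$. They later proved that $\tau>1/2$ suffices [8]. If all three blocks are updated in parallel, each with the proximal term of (1.3), the optimal bound is $\tau>5/4$ [5].

Convergence of (1.2) itself is known under orthogonality of two of the matrices [2], under strong convexity with a small penalty [1], and when the last block is a least-squares residual [10]. A small dual step helps under an error bound [9], but no step size works for all problems [16]. Random update orders [14] and blocks reassembled at random in every iteration [11] have been analyzed for linear systems and quadratic programs.

The examples behind the negative results have very dissimilar blocks. In the example of [7], for instance, the first variable is fixed at zero while the other two are free. This suggests asking how much regularization is needed when the blocks resemble each other. The question matters because the blocks can often be chosen. Consider

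$$\min\Big\{\sum_{j=1}^N\vartheta_j(\xi_j)\ \Big|\ \sum_{j=1}^Na_j\xi_j=b\Big\},\qquad A=(a_1,\dots,a_N)\in\mathbb R^{m\times N},\tag{1.4}$$

with closed proper convex functions $\vartheta_j$ of one variable. This class contains linear programs in standard form and convex network flow problems. A *random grouping with weights* $\pi=(\pi_1,\pi_2,\pi_3)$ puts each variable, independently, into block $i$ with probability $\pi_i>0$. It is drawn once and then kept fixed.

The purpose of this paper is to answer the question for homogeneous blocks, defined in Section 2.2, and to carry the answer over to (1.4).

- For homogeneous blocks with equal weights, the residuals of (1.2) are square summable for every $\beta$ (Theorem 6.1).
- For homogeneous blocks with $\pi_2=\pi_3$, the threshold of (1.3) is exactly
$$\tau^*=\frac12-\frac{\pi_1}{4\pi_2}\tag{1.5}$$
(Theorem 6.2 and Proposition 5.1). The value $1/2$ of [7, 8] is the limit $\pi_1\to0$. Equal weights give $1/4$, and $\pi_1>1/2$ permits $\tau=0$. The fully parallel scheme keeps its threshold $5/4$ for equal weights.
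- Suppose each variable in (1.4) is confined to an interval of length $\ell$. After a random grouping, and with high probability, these methods have asymptotic mean-square residual $O(\ell^2\|A\|^2m\log N)$, for arbitrary $A$, $\beta$ and starting point (Theorem 6.3). For (1.2) this is optimal up to the logarithm, and a bad grouping can give order $\ell^2\|A\|^2N$ (Proposition 5.2).
- For strongly convex, possibly nonsmooth components, (1.2) converges linearly under the curvature, growth, size and penalty conditions of Theorem 7.1 and Corollary 7.1.

The third result is informative when $N\gg m\log N$. It does not assert exact convergence, which fails in general by Proposition 5.2.

The main new tool is a potential function that compares *different* blocks through their common dual function. It rests on cyclic monotonicity of subdifferentials [12]. The use of two consecutive iterates for (1.3) follows [7]. Similarity among random parts of a data set has been exploited in distributed optimization, for example in [13].

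Section 2 contains preliminaries, and Section 3 shows that random grouping produces nearly homogeneous blocks. Section 4 proves the key inequalities, and Section 5 gives examples showing sharpness. Convergence and a linear rate are established in Sections 6 and 7. Section 8 concludes.

## 2 Preliminaries

### 2.1 Dual characterization of the iterates

Define the dual functions of the blocks and the dual gap by

$$d_i(p)=\sup_{x_i}\{p^TA_ix_i-\theta_i(x_i)\},\qquad D(p)=\sum_id_i(p)-b^Tp+\theta^*.$$

These functions are closed, proper and convex. Moreover $D\ge0$ and $D(\lambda^*)=0$. For either scheme, put

$$u_i^k=A_ix_i^k,\quad r^k=\sum_iu_i^k-b,\quad \delta_i^k=u_i^k-u_i^{k-1},\quad \delta_\pm^k=\delta_2^k\pm\delta_3^k,$$

$$R_k^2=\|r^k\|^2+\|\delta_2^k\|^2+\|\delta_3^k\|^2 .$$

**Lemma 2.1** *For $k\ge1$, the point $x_i^k$ solves its subproblem if and only if it minimizes $\theta_i(x_i)-(p_i^k)^TA_ix_i$, where*

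$$p_1^k=\lambda^k+\beta\delta_+^k,\quad p_2^k=\lambda^k+\beta\delta_3^k,\quad p_3^k=\lambda^k\qquad\text{for (1.2)},\tag{2.1}$$

$$p_1^k=\lambda^k+\beta\delta_+^k,\quad p_j^k=p_1^k-(1+\tau)\beta\delta_j^k\ \ (j=2,3)\qquad\text{for (1.3)}.\tag{2.2}$$

*In particular, $u_i^k\in\partial d_i(p_i^k)$.*

**Proof.** Each subproblem minimizes $\theta_i$ plus a convex quadratic. Using $\lambda^{k-1}=\lambda^k+\beta r^k$, one finds that the gradient of this quadratic at $x_i^k$ is $-A_i^Tp_i^k$. □

Thus $R_k=0$ implies that $(x^k,\lambda^k)$ is a saddle point, and we use $R_k$ as the optimality residual. With $u_i^*=A_ix_i^*$, the saddle point property and Lemma 2.1 give

$$0\le\theta(x^k)-\theta^*-\langle\lambda^*,r^k\rangle\le\sum_i\langle u_i^k-u_i^*,\,p_i^k-\lambda^*\rangle.\tag{2.3}$$

Call $(\bar u,\bar\lambda)$ an *optimal pair* if $\bar u_i\in\partial d_i(\bar\lambda)$ for all $i$ and $\sum_i\bar u_i=b$. In that case $\bar\lambda$ minimizes $D$. The pair $(u^*,\lambda^*)$ is optimal.

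**Lemma 2.2** *If $\{(u^k,\lambda^k)\}$ is bounded and $R_k\to0$, then its cluster points are optimal pairs and $\theta(x^k)\to\theta^*$.*

**Proof.** We have $r^k\to0$ and $p_i^k-\lambda^k\to0$. The first claim follows because the graph of $\partial d_i$ is closed. The right-hand side of (2.3) equals $\langle r^k,\lambda^k-\lambda^*\rangle+\sum_i\langle u_i^k-u_i^*,p_i^k-\lambda^k\rangle$, which tends to zero. □

### 2.2 Homogeneous blocks

Let $\pi_i>0$, $\sum_i\pi_i=1$ and $\Delta\ge0$. We call (1.1) *$(\pi,\Delta)$-homogeneous* if there are vectors $c_i$ with $\sum_ic_i=b$ and $\Delta$-Lipschitz functions $e_i:\mathbb R^m\to\mathbb R$ such that

$$d_i(p)=\pi_iD(p)+c_i^Tp+e_i(p),\qquad i=1,2,3.\tag{2.4}$$

When $\Delta=0$ we simply say *homogeneous*. For example, three blocks with the same $\theta_i$ and $A_i$ are homogeneous with equal weights.

Put $w_i^k=u_i^k-c_i$ and $w_+^k=w_2^k+w_3^k$, so that $w_1^k+w_+^k=r^k$. By Lemma 2.1 and (2.4), $D(p_i^k)$ is finite and

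$$\langle w_i^k,p_i^k-q\rangle\ge\pi_i\big(D(p_i^k)-D(q)\big)-\Delta\|p_i^k-q\|\qquad\forall q\in\operatorname{dom}D.\tag{2.5}$$

### 2.3 A normalization

Dividing $\theta$ and $\lambda$ by $\beta$ turns both schemes into the same schemes with penalty $1$. It replaces $d_i(p)$ by $d_i(\beta p)/\beta$ and leaves $R_k$, $\pi$ and $\Delta$ unchanged. We therefore take $\beta=1$ in Section 4 and in the convergence proofs. Within a proof we omit the index $k$ and mark values at iteration $k-1$ by a prime. We repeatedly use

$$2\langle v,v-v'\rangle=\|v\|^2-\|v'\|^2+\|v-v'\|^2.\tag{2.6}$$

## 3 The homogeneity produced by random grouping

For a random grouping of (1.4), let $\chi_{ij}=\mathbf 1\{j\text{ is in block }i\}-\pi_i$. Let $\varphi_j=\vartheta_j^*$ be the conjugate of $\vartheta_j$. When the $\varphi_j$ are finite, (2.4) holds with $c_i=\pi_ib$ and, up to a constant, with $e_i$ equal to

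$$h_i(p)=\sum_j\chi_{ij}\,\varphi_j(a_j^Tp).$$

We must bound the derivatives of $h_i$ on all of $\mathbb R^m$. For $\alpha\in(0,1)$ and $q\in\{1,2\}$, set

$$\Lambda=2m\log(9N+9)+2\log(6/\alpha),\qquad M_q=\max_{\|v\|=1}\sum_j(a_j^Tv)^{2q}.$$

Note that $M_1=\|A\|^2$.

**Lemma 3.1** *Let $q\in\{1,2\}$ and $f_j(t)=\nu_j([-\infty,t))$, where each $\nu_j$ is a signed measure on $[-\infty,\infty)$ of total variation at most $V$. With probability at least $1-\alpha$,*

$$F_i:=\sup_{p\in\mathbb R^m,\ \|v\|=1}\Big|\sum_j\chi_{ij}f_j(a_j^Tp)(a_j^Tv)^q\Big|\le V\sqrt{M_q\Lambda},\qquad i=1,2,3.$$

**Proof.** We may assume $VM_q>0$. Write $f_j(t)=V\,\mathbb E[\omega_j\mathbf 1\{t>s_j\}]$, where $\omega_j\in\{-1,0,1\}$ and $s_j\in[-\infty,\infty)$ are auxiliary random variables independent of the grouping. Let $F_{\omega,s}$ be the supremum defining $F_i$, with $f_j(t)$ replaced by $\omega_j\mathbf 1\{t>s_j\}$. Then $F_i\le V\,\mathbb E_{\omega,s}F_{\omega,s}$.

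Fix $(\omega,s)$. The sets $\{j:a_j^Tp>s_j\}$, $p\in\mathbb R^m$, form a class of VC dimension at most $m$ [3]. By the Sauer–Shelah lemma there are at most $(N+1)^m$ of them. The unit sphere has a $1/4$-net of at most $9^m$ points, and the maximum modulus of a linear or quadratic form on the sphere is at most twice that on the net; see [15] for these facts.

Hence $F_{\omega,s}$ is at most twice the maximum of at most $2(9N+9)^m$ sums $\sum_j\chi_{ij}y_j$, each with $\sum_jy_j^2\le M_q$. For fixed $i$, the $\chi_{ij}$ are independent, centered, and lie in an interval of length one. Hoeffding's lemma and Jensen's inequality give

$$\mathbb E\,e^{tF_i}\le2(9N+9)^m\exp(t^2V^2M_q/2),\qquad t>0.$$

Markov's inequality with the best $t$ yields

$$\mathbb P\big(F_i>V\sqrt{M_q\Lambda}\big)\le2(9N+9)^me^{-\Lambda/2}=\alpha/3.$$

A union bound over $i$ completes the proof. □

**Theorem 3.1** *Suppose the domain of each $\vartheta_j$ lies in an interval of length $\ell$. With probability at least $1-\alpha$, a random grouping with weights $\pi$ makes (1.4) $(\pi,\Delta)$-homogeneous with $\Delta=\ell\|A\|\sqrt\Lambda$.*

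**Proof.** Translating the variables only shifts $b$ and the $c_i$, so we may assume that all domains lie in $[0,\ell]$. Then $\varphi_j$ is finite, and its left derivative $f_j$ is nondecreasing and left continuous with values in $[0,\ell]$. Lemma 3.1 applies with $q=1$ and $V=\ell$.

For $\|v\|=1$, the function $t\mapsto h_i(p+tv)$ is absolutely continuous. Its derivative is $\sum_j\chi_{ij}f_j(a_j^T(p+tv))\,a_j^Tv$ almost everywhere. Hence $h_i$ is $\Delta$-Lipschitz. □

## 4 Investigation of the crossing terms

### 4.1 The direct extension (1.2)

The usual analysis starts from

$$\Psi^k=\tfrac12\|\lambda^k-\lambda^*\|^2+\tfrac12\|u_2^k+u_3^k-u_2^*-u_3^*\|^2 .$$

From (2.1), (2.6) and $\sum_i(u_i^k-u_i^*)=r^k=\lambda^{k-1}-\lambda^k$, we obtain

$$\sum_i\langle u_i^k-u_i^*,p_i^k-\lambda^*\rangle=\Psi^{k-1}-\Psi^k-\tfrac12\|r^k-\delta_+^k\|^2+\langle u_2^k-u_2^*,\delta_3^k\rangle.\tag{4.1}$$

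The last term has no sign and does not telescope. To avoid it, we test each block at the multiplier of the *preceding block* rather than at $\lambda^*$.

Take equal weights, put $g=D/3$, and define the nonnegative quantities

$$Q^k=\tfrac12\|w_2^k\|^2+\tfrac32\|w_3^k\|^2+\tfrac32\|w_+^k\|^2+\|w_2^k-\delta_3^k\|^2,\qquad \Phi^k=2g(p_2^k)+4g(\lambda^k)+Q^k.$$

**Lemma 4.1** *Consider (1.2) and let $k\ge2$. Suppose that $g$ is finite at the points $p_i^k,p_i^{k-1}$ and that, for some $\sigma_0,\Delta_k\ge0$,*

$$\langle w_i^k,p_i^k-q\rangle\ge g(p_i^k)-g(q)+\tfrac{\sigma_0}2\|p_i^k-q\|^2-\Delta_k\|p_i^k-q\|\tag{4.2}$$

*for all $i$ and all $q\in\operatorname{dom}g$. Then*

$$\Phi^{k-1}-\Phi^k\ge\tfrac14R_k^2-33\Delta_k^2.\tag{4.3}$$

*If $\sigma_0>0$, then also*

$$\Phi^{k-1}-\Phi^k\ge\tfrac12R_k^2+\tfrac{3\sigma_0}4\|\delta_3^k\|^2-8\Delta_k^2/\sigma_0.\tag{4.4}$$

**Proof.** Add the following six instances of (4.2).

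| $i$ | $q$ | weight | $p_i-q$ |
|---|---|---|---|
| 1 | $p_3$ | 1 | $\delta_+$ |
| 1 | $p_3'$ | 2 | $\delta_+-r$ |
| 2 | $p_1$ | 3 | $-\delta_2$ |
| 2 | $p_2'$ | 2 | $\delta_3-\delta_3'-r$ |
| 3 | $p_2$ | 3 | $-\delta_3$ |
| 3 | $p_3'$ | 2 | $-r$ |

The values of $g$ add up to $2[g(p_2)-g(p_2')]+4[g(p_3)-g(p_3')]$. Since $w_1=r-w_+$, the left-hand sides add up to

$$T=3\langle r,\delta_+\rangle-2\|r\|^2-3\langle w_+,\delta_+\rangle-3\langle w_2,\delta_2\rangle-3\langle w_3,\delta_3\rangle+2\langle w_2,\delta_3-\delta_3'\rangle .$$

Apply (2.6) to $w_+$, $w_2$ and $w_3$, and use

$$\langle w_2,\delta_3-\delta_3'\rangle=\langle w_2,\delta_3\rangle-\langle w_2',\delta_3'\rangle-\langle\delta_2,\delta_3'\rangle .$$

With $s=\|r-\delta_+\|$ and $t=\|\delta_2+\delta_3'\|$, this gives the identity

$$T=Q'-Q-\tfrac12R^2-\tfrac32s^2-t^2 .$$

Let $W_1$ and $W_2$ be the weighted sums of $\|p_i-q\|$ and of $\|p_i-q\|^2$ over the table. We have shown that

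$$\Phi'-\Phi\ge\tfrac12R^2+\tfrac32s^2+t^2+\tfrac{\sigma_0}2W_2-\Delta_kW_1.\tag{4.5}$$

Now $\|\delta_+\|\le\|r\|+s$ and $\|\delta_3-\delta_3'-r\|\le s+t$. Therefore $W_1\le3\sqrt3R+5s+2t$, and

$$\Delta_kW_1\le\tfrac14R^2+\tfrac32s^2+t^2+\big(27+\tfrac{25}6+1\big)\Delta_k^2 .$$

This proves (4.3).

For (4.4), apply $\frac{\sigma_0}2y^2-\Delta_ky\ge\frac{\sigma_0}4y^2-\Delta_k^2/\sigma_0$ to the fifth row in (4.5). To the other rows, whose weights add up to $10$, apply $\frac{\sigma_0}2y^2-\Delta_ky\ge-\Delta_k^2/(2\sigma_0)$. □

### 4.2 The partially parallel scheme (1.3)

Here the troublesome term is $\langle r^k,\delta_+^k\rangle$, as in [7]. We cancel it by comparing the first block with the other two.

Let $\pi_2=\pi_3$ and $\varrho=\pi_1/\pi_2$, so that $\tau^*=\frac12-\frac\varrho4$. Put $E_k=\|\delta_2^k\|^2+\|\delta_3^k\|^2$ and

$$\Gamma^k=\tfrac12\|w_+^k\|^2+\tfrac\varrho2\big(\|w_2^k\|^2+\|w_3^k\|^2\big)+\tfrac{1-\tau}4\|\delta_+^k\|^2+\tfrac{1+\tau}4\|\delta_-^k\|^2 .$$

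For an optimal pair $(\bar u,\bar\lambda)$, put

$$\Omega^k=\tfrac12\|\lambda^k-\bar\lambda\|^2+\tfrac{1+\tau}2\big(\|u_2^k-\bar u_2\|^2+\|u_3^k-\bar u_3\|^2\big).$$

**Lemma 4.2** *Let (1.1) be $(\pi,\Delta)$-homogeneous with $\pi_2=\pi_3$. Let $\max\{-1,\tau^*\}<\tau\le1$ and $a=\min\{\tau-\tau^*,\varrho/4\}$. Then (1.3) satisfies, for $k\ge2$,*

$$\Gamma^{k-1}-\Gamma^k\ge aE_k-\frac{(1+\varrho)^2\Delta^2}{2a},\qquad \Omega^{k-1}-\Omega^k\ge\tfrac14\|r^k\|^2-2E_k.\tag{4.6}$$

**Proof.** Fix $j\in\{2,3\}$. Take (2.5) for block $1$ with $q=p_j$, and add $\varrho$ times (2.5) for block $j$ with $q=p_1$. The values of $D$ cancel. Since $p_1-p_j=(1+\tau)\delta_j$, we get

$$\langle w_1-\varrho w_j,\delta_j\rangle\ge-(1+\varrho)\Delta\|\delta_j\|.$$

Summing over $j$ gives

$$\langle r,\delta_+\rangle-\langle w_+,\delta_+\rangle-\varrho\langle w_2,\delta_2\rangle-\varrho\langle w_3,\delta_3\rangle\ge-(1+\varrho)\Delta\sqrt{2E}.\tag{4.7}$$

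Monotonicity of $\partial d_j$ gives $\sum_{j=2,3}\langle\delta_j,p_j-p_j'\rangle\ge0$. By (2.2), this reads

$$-\langle r,\delta_+\rangle+\tfrac{1-\tau}2\langle\delta_+,\delta_+-\delta_+'\rangle-\tfrac{1+\tau}2\langle\delta_-,\delta_--\delta_-'\rangle\ge0.\tag{4.8}$$

Add (4.7) and (4.8). Use (2.6), the relation $2E=\|\delta_+\|^2+\|\delta_-\|^2$, and the bound $\langle\delta_+,\delta_+-\delta_+'\rangle\le\frac32\|\delta_+\|^2+\frac12\|\delta_+'\|^2$. The result is

$$\Gamma'-\Gamma\ge(\tau-\tau^*)\|\delta_+\|^2+\tfrac\varrho4\|\delta_-\|^2-(1+\varrho)\Delta\sqrt{2E}\ \ge\ 2aE-(1+\varrho)\Delta\sqrt{2E}.$$

Young's inequality gives the first assertion.

For the second, monotonicity and (2.6) give

$$0\le\sum_i\langle u_i-\bar u_i,p_i-\bar\lambda\rangle=\Omega'-\Omega-\tfrac12\|r\|^2+\langle r,\delta_+\rangle-\tfrac{1+\tau}2E.$$

It remains to note that $\langle r,\delta_+\rangle\le\frac14\|r\|^2+2E$. □

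## 5 Some examples

We first show that the threshold (1.5) cannot be lowered.

**Proposition 5.1** *Let $\pi_2=\pi_3$ and $\beta>0$.*

*(a) If $-1<\tau\le\tau^*$, then (1.3) has a nonconvergent orbit of period two on a homogeneous problem with weights $\pi$.*

*(b) Let $-1<\tau<\tau^*$. Consider (1.4) with $m=1$, $a_j=1$, $b=0$, and $\vartheta_j$ the indicator of $[-1,1]$. With probability tending to one as $N\to\infty$, a random grouping gives an orbit of (1.3) with $R_k\ge N$ for all $k$.*

*(c) For equal weights, the same assertions hold for the fully parallel scheme with $5/4$ in place of $\tau^*$.*

**Proof.** We may take $\beta=1$. Let $A_i=1$ and $b=0$, let $\theta_i$ be the indicator of $[-N_i,N_i]$, and write $N=\sum_iN_i$. Consider

$$x_i^k=(-1)^kN_i,\qquad\lambda^k=-(-1)^kN/2 .$$

The multiplier update holds and $|r^k|=N$. By Lemma 2.1, this is an orbit of (1.3) if and only if $(-1)^kp_i^k\ge0$ for all $i$. From (2.2),

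$$(-1)^kp_j^k=2(N_2+N_3)-\tfrac N2-2(1+\tau)N_j\le(-1)^kp_1^k,\qquad j=2,3.$$

If $N_i=\pi_iN$, the middle expression equals $2\pi_2N(\tau^*-\tau)$. In this case $d_i(p)=\pi_iN|p|$, so the problem is homogeneous. This proves (a).

For (b), let $N_i$ be the group sizes and set every variable to $(-1)^k$. Since $N_i/N\to\pi_i$ in probability, the strict inequalities persist.

In the fully parallel scheme, $p_i=\lambda+\delta_1+\delta_+-(1+\tau)\delta_i$. Thus $(-1)^kp_i^k=\frac32N-2(1+\tau)N_i$, which equals $\frac{2N}3(\frac54-\tau)$ when $N_i=N/3$. This proves (c). □

The next examples concern (1.2). They use [16, Theorem 2.1], which provides positive definite $Q_1,Q_2\in\mathbb R^{2\times2}$ and $\bar b\in\mathbb R^2$ with the following property. Scheme (1.2) with $\beta=1$, applied to

$$\min\{\tfrac12x_1^TQ_1x_1+\tfrac12x_2^TQ_2x_2\mid x_1+x_2+x_3=\bar b,\ x_3\ge0\},\tag{5.1}$$

has an orbit of period $66$ that contains no saddle point. From now on we write

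$$\overline{R^2_K}=\frac1K\sum_{k=2}^{K+1}R_k^2 .$$

**Proposition 5.2** *There are constants $c,\ell>0$ for which the following hold, with all variables confined to intervals of length $\ell$.*

*(a) For every $N$ divisible by $6$, there are a program (1.4) with $m=2$, a grouping into three equal groups, a penalty and an orbit of (1.2) such that $\liminf_K\overline{R^2_K}\ge c\,\ell^2\|A\|^2N$.*

*(b) For every even $m$ and every $N\ge3m$, there are a program (1.4) and a starting point such that, under random grouping with equal weights, (1.2) with $\beta=1$ satisfies $\liminf_K\overline{R^2_K}\ge c\,\ell^2\|A\|^2m$ with probability at least $1-e^{-cm}$.*

**Proof.** Diagonalizing $Q_1$ and $Q_2$ by orthogonal changes of variables writes (5.1) in the form (1.4), with six variables and $\|A\|^2=3$. Restrict the variables to intervals of a common length $\ell$ containing the orbit and the solution. The orbit is unaffected, and the mean $c_0$ of $R_k^2$ over a period is positive.

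(a) Take $n=N/6$ copies of each variable, with right-hand side $n\bar b$ and $\beta=1/n$. Keep each copy in the block of its original. The subproblems are convex and symmetric in the copies. So giving every copy the value of its original defines an orbit. Its mean-square residual is $n^2c_0$, while $\|A\|^2=3n$.

(b) Take the direct sum of $m/2$ copies of the program, and add variables with zero columns to reach $N$. Start every copy at the initial point of the periodic orbit. The iteration decouples over the copies. Each copy independently receives its original grouping with probability $3^{-6}$, and it then contributes $c_0$ to the limiting mean. By Chernoff's bound, at least $3^{-6}m/4$ copies do so with probability at least $1-\exp(-3^{-6}m/16)$. □

## 6 Convergence

The first two theorems are deterministic and apply to arbitrary closed proper convex $\theta_i$. Below, $C_0$ denotes a finite constant that depends on the problem, the parameters and the first iterate, but not on $K$.

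**Theorem 6.1** *Let (1.1) be $(\pi,\Delta)$-homogeneous with equal weights. For every $\beta>0$ and every starting point, the direct extension (1.2) satisfies*

$$\overline{R^2_K}\le C_0/K+132\,\Delta^2\qquad\forall K\ge1.$$

*If $\Delta=0$, then $\sum_kR_k^2<\infty$. If in addition the set of minimizers of $D$ is bounded, then $\{(u^k,\lambda^k)\}$ is bounded, its cluster points are optimal pairs, and $\theta(x^k)\to\theta^*$.*

**Proof.** By (2.5), condition (4.2) holds with $\sigma_0=0$ and $\Delta_k=\Delta$. Summing (4.3) and using $\Phi^k\ge0$ gives the bound with $C_0=4\Phi^1$.

If $\Delta=0$, then $\Phi^k\le\Phi^1$. Hence $w_2^k$, $w_3^k$ and $D(\lambda^k)$ are bounded, and so is $w_1^k=r^k-w_+^k$. A closed convex function with a nonempty bounded set of minimizers has bounded level sets. Lemma 2.2 therefore applies. □

**Theorem 6.2** *Let (1.1) be $(\pi,\Delta)$-homogeneous with $\pi_2=\pi_3$, and let $\max\{-1,\tau^*\}<\tau\le1$. For every $\beta>0$ and every starting point, scheme (1.3) satisfies*

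$$\overline{R^2_K}\le\frac{C_0}K+C_1\Delta^2\qquad\forall K\ge1,\qquad C_1=\frac{9(1+\varrho)^2}{2a^2},$$

*with $\varrho$ and $a$ as in Section 4.2. If $\Delta=0$, then $(u^k,\lambda^k)$ converges to an optimal pair and $\theta(x^k)\to\theta^*$.*

**Proof.** Since $R_k^2=\|r^k\|^2+E_k$, the inequalities (4.6) give

$$R_k^2\le4(\Omega^{k-1}-\Omega^k)+\tfrac9a(\Gamma^{k-1}-\Gamma^k)+C_1\Delta^2 .$$

Both $\Omega^k$ and $\Gamma^k$ are nonnegative, so summation proves the bound.

If $\Delta=0$, then $\sum_kR_k^2<\infty$ and $\Omega^k\le\Omega^{k-1}+2E_k$. Thus $\Omega^k$ converges for every optimal pair, and the sequence is bounded. By Lemma 2.2, $\theta(x^k)\to\theta^*$ and some cluster point is an optimal pair. For this pair the limit of $\Omega^k$ is zero. Finally, $u_1^k$ converges because $r^k\to0$. □

Together with Proposition 5.1(a), this settles the range $-1<\tau\le1$: scheme (1.3) converges on all homogeneous problems with weights $(\pi_1,\pi_2,\pi_2)$ if and only if $\tau>\tau^*$.

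We now return to (1.4), with no assumption on the matrix $A$.

**Theorem 6.3** *Suppose the domain of each $\vartheta_j$ in (1.4) lies in an interval of length $\ell$, and put $S=\ell\|A\|\sqrt N$. With probability at least $1-\alpha$, a random grouping with weights $\pi$ has the following properties, simultaneously for all $\beta>0$ and all starting points.*

*(a) If the weights are equal, then (1.2) satisfies*

$$\overline{R^2_K}\le\frac{C_0}K+132\,S^2\frac\Lambda N,\qquad \limsup_{K\to\infty}\frac1K\sum_{k=2}^{K+1}|\theta(x^k)-\theta^*|\le12\,\big(\|\lambda^*\|+\beta S\big)S\sqrt{\frac\Lambda N}.$$

*(b) If $\pi_2=\pi_3$ and $\max\{-1,\tau^*\}<\tau\le1$, then (1.3) satisfies $\overline{R^2_K}\le C_0/K+C_1S^2\Lambda/N$.*

**Proof.** The residual bounds follow from Theorems 3.1, 6.1 and 6.2, with $\Delta^2=S^2\Lambda/N$.

For the objective, note that $\|u_2^k-u_2^*\|\le S$ for $k\ge1$. With $\beta=1$, relations (2.3) and (4.1) give

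$$|\theta(x^k)-\theta^*|\le\Psi^{k-1}-\Psi^k+(\|\lambda^*\|+S)R_k .$$

Average over $k$, apply the Cauchy–Schwarz inequality, and undo the normalization. □

Every grouping satisfies $R_k^2\le2S^2$ for $k\ge2$, so $S$ is the natural scale of the residual. By Proposition 5.2(a), a bad grouping can keep the residual of (1.2) at this scale. For fixed $\alpha$, a random grouping reduces the asymptotic mean square to $O(S^2m\log N/N)$. By Proposition 5.2(b), no general bound for (1.2) can be of smaller order than $S^2m/N$.

## 7 Convergence rate

The residual floor disappears if the difference between the blocks vanishes fast enough near $\lambda^*$. We take equal weights and $g=D/3$, and assume that $\nabla g$ is $L$-Lipschitz on $\mathbb R^m$.

The $d_i$ are convex and add up to $3g$ plus an affine function. Hence each $d_i$ has a $3L$-Lipschitz gradient. Choose $c_i=u_i^*$ and define $e_i$ by (2.4), so that $\nabla e_i(\lambda^*)=0$. Assume that there are $\sigma>0$, $\varepsilon\ge0$ and $\rho\in(0,\infty]$ such that, for all $p$ and with $t=\|p-\lambda^*\|$,

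$$g(p)\ge\tfrac\sigma2\,t\min\{t,\rho\},\tag{7.1}$$

$$\|\nabla e_i(p)\|\le\varepsilon\min\{t,\rho\},\qquad i=1,2,3.\tag{7.2}$$

By convexity, (7.1) follows from quadratic growth on the ball of radius $\rho$ around $\lambda^*$. Put $\kappa=L/\sigma\ge1$.

**Theorem 7.1** *Under these assumptions, suppose that one of the following holds:*

*(i) $\varepsilon\le\sigma/4$ and $80\,\beta\varepsilon\sqrt\kappa\le1$;*

*(ii) $g$ is $\sigma$-strongly convex and $16\,\varepsilon\sqrt\kappa\le\sigma$, with $\beta>0$ arbitrary.*

*Then, from every starting point, the sequence $(u^k,\lambda^k)$ generated by (1.2) converges R-linearly to $(u^*,\lambda^*)$.*

**Proof.** The normalization multiplies $\sigma,L,\varepsilon$ by $\beta$ and divides $\rho$ by $\beta$. It preserves the hypotheses, so we take $\beta=1$. In both cases $\varepsilon\le\sigma/4$. Put $G=\sum_ig(p_i)$.

We have $w_i=\nabla g(p_i)+\nabla e_i(p_i)$. Convexity, (7.1) and (7.2) give

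$$\langle w_i,p_i-\lambda^*\rangle\ge(1-2\varepsilon/\sigma)\,g(p_i)\ge\tfrac12g(p_i).$$

Cocoercivity of $\nabla d_2$ gives

$$\langle w_2,\delta_3\rangle\le\frac{\|w_2\|^2}{6L}+\frac{3L}2\|\delta_3\|^2\le\tfrac12\langle w_2,p_2-\lambda^*\rangle+\frac{3L}2\|\delta_3\|^2 .$$

Inserting both estimates into (4.1), we find

$$\Psi'-\Psi\ge\tfrac14G-\tfrac{3L}2\|\delta_3\|^2.\tag{7.3}$$

Condition (4.2) holds with $\Delta_k=\max_i\|\nabla e_i(p_i)\|$, where $\sigma_0=0$ in case (i) and $\sigma_0=\sigma$ in case (ii). By (7.1) and (7.2), $\Delta_k^2\le2\varepsilon^2G/\sigma$.

In case (i), let $\mathcal V=\Phi+\Psi/(12L)$. Then (4.3) and (7.3) give

$$\mathcal V'-\mathcal V\ge\tfrac18R^2+\Big(\frac1{48L}-\frac{66\varepsilon^2}\sigma\Big)G\ge\tfrac18R^2+\frac G{96L}.$$

In case (ii), let $\mathcal V=\Phi+\sigma\Psi/(2L)$. Then (4.4) and (7.3) give

$$\mathcal V'-\mathcal V\ge\tfrac12R^2+\Big(\frac\sigma{8L}-\frac{16\varepsilon^2}{\sigma^2}\Big)G\ge\tfrac12R^2+\frac{\sigma G}{16L}.$$

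In either case $G$ is bounded along the iteration, so the points $p_i^k$ stay in a bounded set by (7.1). On this set $g(p)$ dominates a positive multiple of $\|p-\lambda^*\|^2$. Also $\|w_i\|\le3L\|p_i-\lambda^*\|$ and $\lambda=p_3$. Hence $\mathcal V\le C(R^2+G)$ for some constant $C$.

It follows that $(1+c)\mathcal V^k\le\mathcal V^{k-1}$ for some $c>0$ and all $k\ge2$. Since $\mathcal V$ controls $\|\lambda-\lambda^*\|^2$, $\|w_2\|^2$ and $\|w_3\|^2$, and since $w_1=\lambda'-\lambda-w_+$, the assertion follows. □

To apply this to (1.4), we make the following assumption.

**(V)** Each $\varphi_j$ is finite and has a Lipschitz derivative. Its second derivative equals $\nu_j([-\infty,t))$ for almost every $t$, where $\nu_j$ is a signed measure of total variation at most $V$.

Condition (V) makes $\vartheta_j$ strongly convex but allows kinks and bounds. For example, take $\frac\mu2\xi^2+\gamma\xi+\gamma'|\xi|$ with $\mu>0$ and $\gamma'\ge0$, restricted to any nonempty closed interval. Then $\varphi_j''$ takes the values $0$ and $1/\mu$, and (V) holds with $V=4/\mu$.

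Under (V), $\nabla g$ is Lipschitz. Note that $g$, $\lambda^*$, $L$, $\sigma$ and $\rho$ do not depend on the grouping.

**Corollary 7.1** *Let (1.4) satisfy (V) and (7.1). Suppose that either $\rho=\infty$, or the domain of each $\vartheta_j$ lies in an interval of length $\ell$. Set*

$$\varepsilon=\sqrt\Lambda\,\max\{V\sqrt{M_2},\ 2\ell\|A\|/\rho\},$$

*omitting the second entry when $\rho=\infty$. With probability at least $1-2\alpha$, a random grouping with equal weights satisfies (7.2). On this event, (1.2) converges R-linearly from every starting point, for every $\beta$ allowed by (i) or (ii) of Theorem 7.1.*

**Proof.** We have $\nabla e_i(p)=\nabla h_i(p)-\nabla h_i(\lambda^*)$. Lemma 3.1 with $q=2$ bounds the norm of the symmetric matrix $\sum_j\chi_{ij}\,\nu_j([-\infty,a_j^Tp))\,a_ja_j^T$ by $V\sqrt{M_2\Lambda}$ for all $p$. Integration along a segment gives

$$\|\nabla e_i(p)\|\le V\sqrt{M_2\Lambda}\,\|p-\lambda^*\|.$$

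For bounded domains, the proof of Theorem 3.1 also gives $\|\nabla e_i(p)\|\le2\ell\|A\|\sqrt\Lambda$, since translating the variables does not change $\nabla e_i$. These bounds imply (7.2). □

To interpret the corollary, consider a family of programs in which $\sigma$ and $L$ have order $N$, the quantities $\|A\|^2$ and $M_2$ are $O(N)$, and $V$ and $\ell/\rho$ are bounded. For fixed $\alpha$ we then have $\varepsilon=O(\sqrt{Nm\log N})$.

Once $N$ exceeds a constant multiple of $m\log N$, case (i) admits values of $\beta L$ up to order $\sqrt{N/(m\log N)}$. Conditions based on strong convexity alone, as in [1], require $\beta L=O(1)$ for such blocks. If $g$ is $\sigma$-strongly convex, one grouping serves all penalty parameters.

## 8 Conclusions

We have shown that the proximal regularization needed by three-block splitting depends on how similar the blocks are. For homogeneous blocks with equal weights, the direct extension of ADMM needs none, the partially parallel method of [6] needs $\tau>1/4$, and the fully parallel scheme still needs $\tau>5/4$. A single random grouping transfers the convergence guarantees to separable convex programs with bounded scalar variables, up to a relative residual of order $\sqrt{m\log N/N}$. For the direct extension this order is sharp up to the logarithm, and under the conditions of Section 7 the convergence is exact and linear.

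The results do not cover three prescribed and dissimilar blocks, for which the counterexamples in [2, 7, 16] stand. We do not know whether Theorem 6.1 extends to an arbitrary number of blocks, or whether Theorem 6.3 extends to general vector-valued components.
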